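# Cycle Basis Markov Chains on Toroidal Grids Mix Slowly at Every Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partition function of the zero-field ferromagnetic Ising model can be written as a sum over even subgraphs, with weight $\lambda\in(0,1)$ per edge. Streib and Streib proposed sampling these subgraphs with a Metropolis chain that adds elements of a cycle basis. They proved that on the 2-dimensional periodic grid every basis gives exponentially slow mixing when $\lambda<.004$, and suggested that extra transitions might repair the chain.

We show that on the periodic grid of side $s$, for every fixed dimension $d\ge2$ and every fixed $\lambda\in(0,1)$, every basis has mixing time $e^{\Omega(s)}$. This includes the critical point. Extra transitions do not help: the bound holds whenever moves are proposed from a distribution that does not depend on the current state. It also holds for every chain with the correct stationary distribution and $e^{o(s)}$ distinct moves. A breadth-first fundamental basis mixes in time $e^{O(s)}$, so the best cycle basis has mixing time $e^{\Theta(s)}$. We also show that long bases are slow on every graph for every fixed $\lambda\in(0,1)$, with no bound on the degrees.

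## 1 Introduction

Jerrum and Sinclair [12] approximated the partition function of the ferromagnetic Ising model by way of its high-temperature expansion. With no applied field, the task is to sample an even subgraph $Y$ with probability $\pi(Y)$ proportional to $\lambda^{|Y|}$. Their chain passes through subgraphs that are not even. So does the worm algorithm of Prokof'ev and Svistunov [18], whose rapid mixing was proved by Collevecchio, Garoni, Hyndman and Tokarev [4].

Streib and Streib [22] introduced chains that remain among the even subgraphs, by adding one element of a fixed cycle basis at each step. They proved exponential lower bounds on the mixing time in three settings:

- long bases of graphs of maximum degree $\Delta$, for $\lambda<\Delta^{-3}/2$;
- fundamental bases of $d$-dimensional grids, for $\lambda<1/(16d^3)$;
- all bases of the 2-dimensional periodic grid, for $\lambda<.004$.

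These ranges are far from the critical point, which is $\sqrt2-1$ in two dimensions. We know of no later improvement of these bounds.

There has been progress on nearby questions. Ganguly and Gheissari [7] proved polynomial mixing of low-temperature Glauber dynamics with plus boundary on the square grid, which corresponds to the facial basis of the planar grid. Feigenbaum, Barash and Hen [6] use fundamental cycle moves within a flat-histogram scheme. That local moves cannot change winding numbers on a torus is a familiar difficulty in simulations, and is one motivation for worm algorithms. A cycle basis, however, always contains moves that do change them.

This paper determines the order of the exponent in the mixing time of the best cycle basis of the periodic grid, for all $d\ge 2$ and all $\lambda\in(0,1)$. The lower bound does not use the fact that the moves form a basis. On the torus it therefore rules out the remedy proposed in [22, Section 6], which was to obtain rapid mixing by enlarging the set of moves.

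Section 2 gives background, and Section 3 defines the chains and states the results. Section 4 treats long and fundamental bases, and Section 5 proves the main theorem. Section 6 finds a second bottleneck that is specific to bases, and Section 7 lists open questions.

## 2 Preliminaries

**2.1 The Ising model.** Let $G=(V,E)$ be a finite graph with $n$ vertices and $m$ edges. We identify a subgraph $Y$ with its edge set, and write $\partial Y$ for its set of odd-degree vertices and $\oplus$ for symmetric difference. Let $\mathcal E=\{Y:\partial Y=\emptyset\}$.

For weights $x\in[0,1]^E$ and $A\subseteq V$, put $x^Y=\prod_{e\in Y}x_e$, $\sigma_A=\prod_{v\in A}\sigma_v$, and
$$Z_A(x)=\sum_{\partial Y=A}x^Y=2^{-n}\sum_{\sigma\in\{\pm1\}^V}\sigma_A\prod_{uv\in E}(1+x_{uv}\sigma_u\sigma_v).\tag{2.1}$$
The Ising model with couplings $\operatorname{artanh}x_e$ has correlations $\langle\sigma_A\rangle=Z_A/Z_\emptyset$. We add the name of the graph to these symbols when needed. Define $\pi_x(Y)=x^Y/Z_\emptyset(x)$ on $\mathcal E$. Unless stated otherwise, all weights equal $\lambda=\tanh\beta\in(0,1)$, and we then write $\pi$.

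Griffiths' inequalities [8, 13] say that $\langle\sigma_A\sigma_{A'}\rangle\ge\langle\sigma_A\rangle\langle\sigma_{A'}\rangle$ and that correlations are nondecreasing in every weight. We also need the following forms of the inequalities of Lebowitz [14] and Simon–Lieb [19, 16]. The proof is the standard switching argument (compare [1]).

**Lemma 2.1.** *The following hold for all weights $x\in[0,1]^E$.*

*(a) If $A$ is the disjoint union of $A_0$ and $A_1$, and $|A_0|$ is odd, then*
$$Z_A\le\sum_{u\in A_0,\,v\in A_1}\langle\sigma_u\sigma_v\rangle Z_{A\setminus\{u,v\}}.$$

*(b) Let $G'$ be a subgraph containing $u$. Let $\Sigma\subseteq V(G')$ contain every vertex of $G'$ that is incident with an edge outside $G'$. Then*
$$\langle\sigma_u\sigma_v\rangle\le\sum_{w\in\Sigma\cup(\{v\}\cap V(G'))}\langle\sigma_u\sigma_w\rangle_{G'}\langle\sigma_w\sigma_v\rangle.$$

*Proof.* Suppose a path $\gamma\subseteq Y_1\oplus Y_2$ is chosen as a function of $Y_1\oplus Y_2$. Then $(Y_1,Y_2)\mapsto(Y_1\oplus\gamma,Y_2\oplus\gamma)$ is injective and preserves $x^{Y_1}x^{Y_2}$.

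For (a), take $\partial Y_1=A$ and $\partial Y_2=\emptyset$. Each component of $Y_1\oplus Y_2$ contains an even number of vertices of $A$, so $\gamma$ can be chosen to join $A_0$ to $A_1$.

For (b), we may assume $u\ne v$. Take $\partial Y_1=\{u,v\}$ and let $Y_2$ be an even subgraph of $G'$. Let $\gamma$ be a path from $u$ to $v$ in $Y_1\oplus Y_2$, stopped at its first vertex $w\in\Sigma\cup\{v\}$. This path lies in $G'$.

In each case, sum over the pairs and normalize. ∎

Part (a) gives Lebowitz' inequality, which is immediate if two of the four vertices coincide:
$$\langle\sigma_u\sigma_v\sigma_a\sigma_b\rangle-\langle\sigma_u\sigma_v\rangle\langle\sigma_a\sigma_b\rangle\le\langle\sigma_u\sigma_a\rangle\langle\sigma_b\sigma_v\rangle+\langle\sigma_u\sigma_b\rangle\langle\sigma_a\sigma_v\rangle.\tag{2.2}$$

Throughout, $d\ge2$ and $\|\cdot\|$ is the $\ell^\infty$ distance, measured cyclically in periodic coordinates. Let $g(z)=\langle\sigma_0\sigma_z\rangle$ on $\mathbb Z^d$, defined as the increasing limit over finite boxes. Since $g(z)g(z')\le g(z+z')$, the limit
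$$\xi=\lim_{k\to\infty}-\tfrac1k\ln g(k\mathbf e_1)\in[0,\ln(1/\lambda)]$$
exists, and $g(k\mathbf e_1)\le e^{-\xi |k|}$. Taking $z'=(z_1,-z_2,\dots,-z_d)$ and using symmetry gives
$$g(z)\le e^{-\xi\|z\|}.\tag{2.3}$$

Let $\lambda_c=\tanh\beta_c$ be the critical weight of $\mathbb Z^d$. The next theorem combines results of Aizenman, Barsky and Fernández [2] and of Campanino, Ioffe and Velenik; see [3, Theorems 1.1 and A].

**Theorem 2.1.** *We have $\xi>0$ if and only if $\lambda<\lambda_c$. In that case $g(k\mathbf e_1)=\Theta(k^{-(d-1)/2}e^{-\xi k})$. In particular, $e^{\xi k}g(k\mathbf e_1)\to0$.*

**Lemma 2.2.** *Let $\varepsilon_R=(2R+1)^de^{-\xi R}$, where $R\ge1$ and $s>2R+1$. On the torus $\mathbb Z_s^d$ and on the cylinder $\mathbb Z\times\mathbb Z_s^{d-1}$,*
$$\langle\sigma_u\sigma_v\rangle\le\varepsilon_R^{\lfloor\|u-v\|/R\rfloor}.$$
*If $\|u-v\|<R$, then also $\langle\sigma_u\sigma_v\rangle\le g(v-u)+\varepsilon_R$.*

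*Proof.* Apply Lemma 2.1(b) to the box of radius $R$ about $u$, with $\Sigma$ its boundary. For the cylinder, take a limit of finite cylinders. By (2.3), $\sum_{w\in\Sigma}\langle\sigma_u\sigma_w\rangle_{G'}\le\varepsilon_R$, which gives the second bound. For $\|u-v\|\ge R$ it gives $\langle\sigma_u\sigma_v\rangle\le\varepsilon_R\max_{w\in\Sigma}\langle\sigma_w\sigma_v\rangle$, and iteration gives the first bound. ∎

**2.2 Cycle bases.** The set $\mathcal E$ is a vector space over $\mathbb F_2$, and a basis $\mathcal B$ of it is a *cycle basis*. The *support* of $Y\in\mathcal E$ is the set of basis elements that sum to $Y$. As in [22], the *length* of $\mathcal B$ is the largest size of a basis element in the support of a 4-cycle.

A spanning tree $T$ gives the *fundamental basis* $\{C_e:e\notin T\}$, where $C_e$ is the cycle in $T+e$. For this basis, $C_e$ is in the support of $Y$ exactly when $e\in Y$.

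We write $V(B)$ for the set of vertices incident with an edge of $B$. If $B$ is even, then $|V(B)|\le|B|$.

For $s\ge3$, let $G_d(s)$ be the grid on $\{0,\dots,s-1\}^d$ and let $G_d^p(s)$ be its periodic version. The *layer* $V_j$ consists of the vertices with first coordinate $j$. In $G_d^p(s)$, let $H$ be the matching between $V_{s-1}$ and $V_0$, and define the set of *winding* subgraphs
$$W=\{Y\in\mathcal E:|Y\cap H|\text{ is odd}\}.$$
An even subgraph crosses every edge cut an even number of times. Hence a member of $W$ has an odd number of edges between each two consecutive layers. In particular, it meets every layer and has at least $s$ edges.

**2.3 Markov chains.** Let $P$ be a transition matrix on $\mathcal E$ with stationary distribution $\pi$. Its *mixing time* $\tau$ is the least $t$ for which $P^t(Y,\cdot)$ is within total variation distance $1/4$ of $\pi$ for every $Y$. If there is no such $t$, then $\tau=\infty$. The *flow* out of $S\subseteq\mathcal E$ is
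$$Q(S)=\sum_{Y\in S,\,Y'\notin S}\pi(Y)P(Y,Y')=Q(\mathcal E\setminus S).$$
We use the standard conductance and canonical path bounds [15, 20]. The first does not require reversibility.

**Theorem 2.2.** *(a) If $0<\pi(S)\le1/2$, then $\tau\ge\pi(S)/(4Q(S))$.*

*(b) Let $P$ be lazy and reversible. Join each ordered pair of states $(I,J)$ by a path of at most $\ell$ transitions. Suppose that for each transition $(Y,Y')$, the sum of $\pi(I)\pi(J)$ over the paths using it is at most $\rho\,\pi(Y)P(Y,Y')$. Then $\tau\le\lceil\rho\ell\ln(4/\min_Y\pi(Y))\rceil$.*

## 3 Algorithm and Results

**3.1 Markov chains with arbitrary cycle moves.** Every probability distribution $\nu$ on $\mathcal E$ defines a chain $\mathcal M(\nu)$ that is reversible with respect to $\pi$.

> **Algorithm 1.** One step of $\mathcal M(\nu)$ from $Y\in\mathcal E$.
>
> 1. Draw $B$ from $\nu$.
> 2. Replace $Y$ by $Y\oplus B$ with probability $\frac12\min\{1,\pi(Y\oplus B)/\pi(Y)\}$, and otherwise keep $Y$.

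When $\nu$ is uniform on a cycle basis $\mathcal B$, this is the chain $\mathcal M(\mathcal B)$ of [22]. In general, $\nu$ may depend on the graph and on $\lambda$, and its support may be all of $\mathcal E$.

For an arbitrary chain $P$ on $\mathcal E$, call a nonempty $B$ a *move* if $P(Y,Y\oplus B)>0$ for some $Y$.

**3.2 Our results.** Put
$$\theta=\frac{2\sqrt\lambda}{1+\lambda}<1.$$

**Theorem 3.1.** *For every $d\ge2$ and $\lambda\in(0,1)$ there are $c>0$ and $s_0$ such that the following hold on $G_d^p(s)$ for all $s\ge s_0$.*

*(a) For every distribution $\nu$ on $\mathcal E$, the mixing time of $\mathcal M(\nu)$ is at least $e^{cs}$. In particular, this holds for $\mathcal M(\mathcal B)$ for every cycle basis $\mathcal B$.*

*(b) Every Markov chain on $\mathcal E$, reversible or not, with stationary distribution $\pi$ and at most $N$ moves has mixing time at least $e^{cs}/N$.*

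*If $\lambda\ge\lambda_c$, then $c$ may be any positive number less than $\ln(1/\theta)$.*

The order of the exponent is optimal, by the following upper bound.

**Theorem 3.2.** *Let $G$ be a connected graph with $m$ edges and at least one cycle. Let $\mathcal B$ be the fundamental basis of a spanning tree of diameter $D$. For every $\lambda\in(0,1)$, the mixing time of $\mathcal M(\mathcal B)$ is $O(m^3\lambda^{-2D}\ln(2/\lambda))$.*

A breadth-first tree of $G_d^p(s)$ has diameter at most $ds$, which gives the following.

**Corollary 3.1.** *For fixed $d\ge2$ and $\lambda\in(0,1)$, the smallest mixing time of $\mathcal M(\mathcal B)$ over all cycle bases of $G_d^p(s)$ is $e^{\Theta(s)}$. So is the smallest mixing time of $\mathcal M(\nu)$ over all $\nu$.*

Next we remove the restrictions on $\lambda$ and on the degrees from Theorems 3.1 and 3.2 of [22].

**Theorem 3.3.** *Let $\lambda\in(0,1)$, and let $\mathcal B$ be a cycle basis of length $L$ of any graph containing a 4-cycle. The mixing time of $\mathcal M(\mathcal B)$ is at least $\frac12|\mathcal B|\lambda^4\theta^{-L}$. For $d\ge2$, every fundamental basis of $G_d(s)$ or $G_d^p(s)$ has $L\ge s$.*

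In the range $\lambda<\Delta^{-3}/2$ we have $\theta^{-L}>2^L$, compared with the rate $2^{L/2}$ in [22].

When $\lambda<\lambda_c$, the bottleneck behind Theorem 3.1 is a set of very small probability. For bases, there is also a bottleneck with constant probability on both sides. This extends the one found in [22] for $d=2$ and $\lambda<.004$.

**Theorem 3.4.** *For every $d\ge2$ and $\lambda\in(0,\lambda_c)$ there is $c>0$ such that the following holds for all large $s$. For every cycle basis $\mathcal B$ of $G_d^p(s)$, there is a set $S$ with $\lambda^4/2\le\pi(S)\le1/2$ whose flow under $\mathcal M(\mathcal B)$ is at most $e^{-cs}$.*

**3.3 Techniques and consequences.** In place of the Peierls arguments of [22], we use Chernoff's interpolation $\min(a,b)\le a^{1-t}b^t$. It bounds the flow of a move $B$ in terms of an Ising model whose couplings are raised on $B$. At $t=1/2$ this shows that long moves are rarely accepted at any temperature. That suffices for Theorem 3.1 when $\lambda\ge\lambda_c$, because only long moves can leave $W$ and $\pi(W)\ge e^{-o(s)}$.

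When $\lambda<\lambda_c$, the flow must be exponentially smaller than $\pi(W)$, which is itself exponentially small. For small $t$, the interpolation gains a factor $e^{-\Omega(t)|B|}$. Our main estimate, Lemma 5.4, shows that raising the couplings increases the probability of winding by a factor of only $e^{\alpha t|B|+o(s)}$, where $\alpha$ can be made arbitrarily small. Informally, a winding cycle fluctuates too much to follow any prescribed $B$.

Ott and Velenik [17] obtained much finer estimates of this kind when the couplings are changed along a straight line. We need a bound that is uniform over all shapes of $B$, and we derive it from (2.2). Winding even subgraphs on the torus were studied for $\lambda>\lambda_c$ by Hansen, Kjær and Klausen [11].

The hypotheses of Theorem 3.1 cannot simply be dropped. At $\lambda=1$, the chain $\mathcal M(\mathcal B)$ is a lazy walk on a hypercube. On $G_2(s)$, the facial basis is rapidly mixing by [7]. Some restriction on the moves is needed, since drawing a fresh sample from $\pi$ is a Markov chain.

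Theorem 3.2 also has a positive consequence. For fixed $\lambda$, every graph of diameter $O(\log n)$ has a rapidly mixing cycle basis chain.

## 4 Long cycle bases

We first bound the flow carried by a single move. For $B\in\mathcal E$ and $S\subseteq\mathcal E$, write
$$Q_B(S)=\sum_{Y\in S}\min\{\pi(Y),\pi(Y\oplus B)\}.$$

**Lemma 4.1.** *Let $G$ be any graph and let $0\le t\le1/2$. Let $x$ equal $\lambda^{1-2t}$ on $B$ and $\lambda$ elsewhere. Then*
$$Q_B(S)\le\theta^{2t|B|}\pi_x(S).$$
*In particular, $Q_B(\mathcal E)\le\theta^{|B|}$.*

*Proof.* Since $|Y\oplus B|=|Y|+|B|-2|Y\cap B|$,
$$Q_B(S)\le\sum_{Y\in S}\pi(Y)^{1-t}\pi(Y\oplus B)^t=\lambda^{t|B|}\frac{Z_\emptyset(x)}{Z_\emptyset(\lambda)}\,\pi_x(S).$$
For $\lambda\le y\le1$ and either choice of sign, $0\le1\pm y\le\frac{1+y}{1+\lambda}(1\pm\lambda)$. Applying this in (2.1) to each edge of $B$ gives
$$\lambda^{t|B|}\frac{Z_\emptyset(x)}{Z_\emptyset(\lambda)}\le\left(\frac{\lambda^t+\lambda^{1-t}}{1+\lambda}\right)^{|B|}.$$
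The expression in parentheses is log-convex in $t$. It equals $1$ at $t=0$ and $\theta$ at $t=1/2$, so it is at most $\theta^{2t}$. ∎

**Lemma 4.2.** *Every fundamental basis of $G_d(s)$ or $G_d^p(s)$ has length at least $s$.*

*Proof.* Every edge lies in a 4-cycle, so the length $L$ is the size of the longest fundamental cycle. In $G_d^p(s)$ some basis element must belong to $W$, and hence $L\ge s$.

For $G_d(s)$ we use a standard Helly argument. Divide the boundary of the square $[0,s-1]^2\times\{0\}^{d-2}$ into three arcs: the bottom side, the left side, and the other two sides together. For each arc, take the union of the tree paths joining the ends of its edges. The three resulting subtrees intersect pairwise, so they have a common vertex $z$.

Each of these tree paths has at most $L-1$ edges, so $z$ is within distance $r=(L-1)/2$ of each arc. Thus $z_1,z_2\le r$ and $\max(z_1,z_2)\ge s-1-r$. This gives $L\ge s$. ∎

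*Proof of Theorem 3.3.* We use the cut from [22]. Let $B$ have $L$ edges and lie in the support of a 4-cycle $X$. Let $S$ consist of the subgraphs whose support contains $B$. Adding $X$ exchanges $S$ with its complement and changes weights by a factor of at most $\lambda^{-4}$. So both sets have probability at least $\lambda^4/2$.

Only the move $B$ crosses this cut, and therefore
$$Q(S)=\frac{Q_B(S)}{2|\mathcal B|}=\frac{Q_B(\mathcal E)}{4|\mathcal B|}\le\frac{\theta^L}{4|\mathcal B|}.$$
Apply Theorem 2.2(a) to the less likely side. The last assertion is Lemma 4.2. ∎

**4.1 An upper bound for fundamental bases.** We unwind cycles as in the canonical paths of [12] and [4]. To stay inside $\mathcal E$, we close each partly unwound cycle through the tree.

*Proof of Theorem 3.2.* Let $T$ be the tree. For each even subgraph, fix a decomposition into cycles, and list its edges one cycle at a time, consecutively along each cycle.

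Given $I,J\in\mathcal E$, let $e_1,\dots,e_k$ be the list for $I\oplus J$, and put $U_j=\{e_1,\dots,e_j\}$. The set $\partial U_j$ has zero or two vertices. Let $R_j$ be the possibly empty path in $T$ with $\partial R_j=\partial U_j$, and put
$$Y_j=I\oplus U_j\oplus R_j\in\mathcal E.$$
Then $Y_0=I$ and $Y_k=J$. The difference $Y_{j-1}\oplus Y_j=\{e_j\}\oplus R_{j-1}\oplus R_j$ is an even subgraph of $T+e_j$. It is empty if $e_j\in T$, and equals $C_{e_j}$ otherwise. Omitting the empty steps leaves a path of at most $m$ transitions, none of them repeated.

Fix a transition $(Y,Y')$ with $Y'=Y\oplus C_e$, and consider a pair $(I,J)$ whose path uses it. Then $e=e_j$ and $(Y,Y')=(Y_{j-1},Y_j)$ for some $j$. Let $i=j-1$ if $\pi(Y)\le\pi(Y')$, and $i=j$ otherwise. Encode the pair by
$$Y^*=J\oplus U_i\oplus R_i\in\mathcal E.$$

This encoding is injective. The transition determines $Y_i$, and $Y_i\oplus Y^*=I\oplus J$. From this we recover the list, then $j$, $i$, $U_i$ and $R_i$, and finally $I$ and $J$.

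Since $U_i\subseteq I\oplus J$, we have $|I\oplus U_i|+|J\oplus U_i|=|I|+|J|$. Hence $|Y_i|+|Y^*|\le|I|+|J|+2D$, and so $\pi(I)\pi(J)\le\lambda^{-2D}\pi(Y_i)\pi(Y^*)$. Summing over the pairs that use the transition gives
$$\sum\pi(I)\pi(J)\le\lambda^{-2D}\min\{\pi(Y),\pi(Y')\}\le2m\lambda^{-2D}\pi(Y)P(Y,Y').$$
Every state has probability at least $(\lambda/2)^m$, so Theorem 2.2(b) gives the result. ∎

## 5 Arbitrary moves on $G_d^p(s)$

In this section $G=G_d^p(s)$, with $d$ and $\lambda$ fixed, and $K=G-H$ is the torus cut open between $V_{s-1}$ and $V_0$. Splitting a subgraph according to its edges in $H$ gives
$$Z_A^G(x)=\sum_{F\subseteq H}x^FZ^K_{A\oplus\partial F}(x).\tag{5.1}$$
For $A=\emptyset$, the terms with $|F|$ odd give the weight of $W$.

**5.1 The probability of winding.** We need a lower bound for uniform weights and an upper bound for general weights.

**Lemma 5.1.** *We have $e^{-\xi s-o(s)}\le\pi(W)\le1/2$.*

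*Proof.* The quantity $(1-2\pi(W))Z_\emptyset(\lambda)$ is the polynomial $Z_\emptyset$ evaluated with weight $-\lambda$ on $H$ and $\lambda$ elsewhere. It is nonnegative by the spin formula in (2.1). Thus $\pi(W)\le1/2$.

Let $u=0$ and $v=(s-1)\mathbf e_1$, so that $uv\in H$. The map $F\mapsto F\oplus\{uv\}$ is a bijection from the subsets of $H$ of even size to those of odd size. By Griffiths' inequality,
$$\lambda^{|F\oplus\{uv\}|}Z^K_{\partial F\oplus\{u,v\}}\ge\lambda\langle\sigma_u\sigma_v\rangle_K\cdot\lambda^{|F|}Z^K_{\partial F}.$$
Summing over $F$ of even size gives $\pi(W)\ge\frac\lambda2\langle\sigma_u\sigma_v\rangle_K$.

Given $\varepsilon>0$, choose $k$ and then $R\ge k$ so that the correlation of $0$ and $k\mathbf e_1$ in the box $[-R,R]^d$ exceeds $e^{-(\xi+\varepsilon)k}$. Divide the straight path from $u$ to $v$ in $K$ into segments of length $k$ that stay at distance at least $R$ from its ends, together with at most $2R+k$ single edges. For large $s$, the box of radius $R$ about the start of each segment is a subgraph of $K$. Griffiths' inequalities now give
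$$\langle\sigma_u\sigma_v\rangle_K\ge\lambda^{2R+k}e^{-(\xi+\varepsilon)s}.$$
Since $\varepsilon$ was arbitrary, the lemma follows. ∎

**Lemma 5.2.** *For all weights $x\in[0,1]^E$, with the correlations computed using $x$,*
$$\pi_x(W)\le\sum_{u\in V_0,\,v\in V_{s-1}}\langle\sigma_u\sigma_v\rangle_K.$$

*Proof.* If $F\subseteq H$ has odd size, then $\partial F$ has an odd number of vertices in $V_0$, and its other vertices are in $V_{s-1}$. Apply Lemma 2.1(a) in $K$, and then extend the sums to all $u\in V_0$, $v\in V_{s-1}$ and $F\subseteq H$. By (5.1),
$$\sum_{|F|\text{ odd}}x^FZ^K_{\partial F}\le\sum_{u,v}\langle\sigma_u\sigma_v\rangle_K\sum_{F\subseteq H}x^FZ^K_{\partial F\oplus\{u,v\}}=\sum_{u,v}\langle\sigma_u\sigma_v\rangle_KZ^G_{\{u,v\}}.$$
Divide by $Z^G_\emptyset$ and use $Z^G_{\{u,v\}}\le Z^G_\emptyset$. ∎

**5.2 Raising the couplings on a fixed subgraph.** The next lemma says that when $\xi>0$, any single vertex of a distant layer contributes little on the scale of the whole layer.

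**Lemma 5.3.** *Suppose $\xi>0$. There are a constant $C$ and numbers $\zeta_s\le\xi$ with $\zeta_s\to\xi$ such that the following hold.*

*(a) For all large $s$, all $i,j$ and all $u\in V_i$,*
$$\sum_{v\in V_j}\langle\sigma_u\sigma_v\rangle_K\le Ce^{-\zeta_s|i-j|}.$$

*(b) For every $\eta>0$ there is $k_0\ge1$ such that, for all large $s$,*
$$\langle\sigma_u\sigma_v\rangle_K\le\eta e^{-\zeta_s|i-j|}\qquad(u\in V_i,\ v\in V_j,\ |i-j|\ge k_0).$$

*Proof.* Let $\Lambda=\mathbb Z_s^{d-1}$, and let $g_s(k,y)$ be the correlation of $(0,0)$ and $(k,y)$ on the cylinder $\mathbb Z\times\Lambda$. Since $K$ is a subgraph of the cylinder, it suffices to bound $g_s(k,y)$ for $k\ge0$.

For $\omega\in\{\pm1\}^\Lambda$, let $h(\omega)$ be the sum of $\omega_y\omega_{y'}$ over the edges of $\Lambda$. Consider the transfer matrix
$$\mathsf T(\omega,\omega')\propto\exp\Big(\tfrac\beta2h(\omega)+\beta\sum_y\omega_y\omega'_y+\tfrac\beta2h(\omega')\Big),$$
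scaled to have largest eigenvalue $1$. It is symmetric with positive entries. It is also positive definite, being congruent to a tensor power of $\left(\begin{smallmatrix}e^\beta&e^{-\beta}\\e^{-\beta}&e^\beta\end{smallmatrix}\right)$.

Let $\Omega$ be its positive unit Perron vector, and put $\varphi_y(\omega)=\omega_y\Omega(\omega)$. Taking the limit of finite cylinders gives
$$g_s(k,y-y')=(\varphi_{y'},\mathsf T^k\varphi_y).$$
Let $e^{-\xi_s}$ be the largest eigenvalue whose eigenspace is not orthogonal to $\varphi_0$. Translations of $\Lambda$ commute with $\mathsf T$ and fix $\Omega$, so every $\varphi_y$ gives the same value.

By Lemma 2.2, for each fixed $R$ and all $s>2R+1$,
$$\xi_s=\lim_{k\to\infty}-\tfrac1k\ln g_s(k,0)\ge\xi-\tfrac dR\ln(2R+1).$$
Thus $\zeta_s=\min(\xi_s,\xi)$ tends to $\xi$. By the spectral theorem, $e^{\zeta_sk}(\varphi,\mathsf T^k\varphi)$ is nonincreasing in $k$ for every $\varphi$ in the span of the $\varphi_y$.

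Taking $\varphi=\sum_y\varphi_y$ gives
$$e^{\zeta_sk}\sum_yg_s(k,y)\le\sum_yg_s(0,y).$$
The right side is bounded uniformly in $s$, by Lemma 2.2 with a fixed $R$ for which $\varepsilon_R<1$. This proves (a).

For (b), Cauchy–Schwarz gives $g_s(k,y)\le g_s(k,0)$. Now take $\varphi=\varphi_0$ and use the second bound of Lemma 2.2. For $k\ge k_0$, $R>k_0$ and $s>2R+1$,
$$e^{\zeta_sk}g_s(k,y)\le e^{\xi k_0}g_s(k_0,0)\le e^{\xi k_0}g(k_0\mathbf e_1)+e^{\xi k_0}\varepsilon_R.$$
By Theorem 2.1 we can choose $k_0$ to make the first term at most $\eta/2$. We then choose $R$ to do the same for the second. ∎

We now prove the main estimate. Let $x(B,\delta)$ be the weights equal to $\tanh(\beta+\delta)$ on $B$ and to $\lambda$ elsewhere.

**Lemma 5.4.** *For every $\alpha>0$ there is $\delta\in(0,1]$, independent of $s$, such that uniformly over $B\in\mathcal E$,*
$$\pi_{x(B,\delta)}(W)\le\exp\big(-\xi s+\alpha\delta|B|+o(s)\big).$$

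*Proof.* This is trivial if $\xi=0$, so assume $\xi>0$. Let $\eta=\alpha/(16de^\xi)$, and take $C$, $k_0$ and $\zeta=\zeta_s$ from Lemma 5.3. Let $s$ be large enough for that lemma and for $\zeta\ge\xi/2$. Put
$$C_1=\frac{C}{1-e^{-\xi/2}}+Ck_0.$$
Fix $\delta\in(0,1]$ so small that
$$\kappa:=\frac{\eta}{\alpha\delta}=\frac1{16de^\xi\delta}\ \ge\ \max\{C_1,\,2C/\xi\}.\tag{5.2}$$
None of these choices depends on $B$.

*Step 1: a differential inequality.* Let $\Gamma_r$ be the matrix of correlations $\langle\sigma_u\sigma_v\rangle_K$ under the weights $x(B,r)$. Let $M$ be the adjacency matrix of $B\setminus H$. The derivative of $\Gamma_r(u,v)$ in $r$ is the sum of the left side of (2.2) over $ab\in B\setminus H$. Hence, entry by entry,
$$\tfrac{d}{dr}\Gamma_r\le\Gamma_rM\Gamma_r.\tag{5.3}$$

*Step 2: a weight adapted to $B$.* Put
$$a_j=|V(B)\cap V_j|,\qquad\mu_j=\min\{\xi/2,\ \alpha\delta a_j\},\qquad\psi(j)=\sum_{l=1}^j(\zeta-\mu_l).$$
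The increments of $\psi$ lie in $[0,\zeta]$. Since $\sum_ja_j\le|B|$,
$$\psi(s-1)-\psi(0)\ge\zeta(s-1)-\alpha\delta|B|.\tag{5.4}$$

For $u\in V_i$ and $v\in V_j$, set $\tilde\Gamma_r(u,v)=\Gamma_r(u,v)e^{\psi(j)-\psi(i)}$, and define $\tilde M$ in the same way. This is conjugation by a positive diagonal matrix, so (5.3) also holds for $\tilde\Gamma_r$ and $\tilde M$.

Let $p(r)$ be the largest row sum of $\tilde\Gamma_r\tilde M$, and let $q(r)$ be the largest entry of $\tilde\Gamma_r$. Both are continuous. Integrating (5.3), with and without a further factor $\tilde M$ on the right, gives
$$p(r)\le p(0)+\int_0^rp^2,\qquad q(r)\le q(0)+\int_0^rpq.\tag{5.5}$$

*Step 3: initial values.* Lemma 5.3(a) gives $q(0)\le C$. To bound $p(0)$, fix $u\in V_i$ and sum $\tilde\Gamma_0(u,v)$ over $v\in V(B)$, one layer at a time.

The layers $j\le i$ contribute at most $C/(1-e^{-\xi/2})$, by Lemma 5.3(a) and because $\psi$ is nondecreasing. The layers $i<j<i+k_0$ contribute at most $Ck_0$. By both parts of Lemma 5.3 and by (5.2), a layer $j\ge i+k_0$ contributes at most
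$$\min\{C,\eta a_j\}\,e^{-(\mu_{i+1}+\dots+\mu_j)}\le\kappa\,\mu_je^{-(\mu_{i+1}+\dots+\mu_j)}.$$
The sum of $\mu_je^{-(\mu_{i+1}+\dots+\mu_j)}$ over $j>i$ is at most $\int_0^\infty e^{-z}dz=1$. Therefore
$$\sum_{v\in V(B)}\tilde\Gamma_0(u,v)\le C_1+\kappa\le2\kappa.$$
Only the rows of $\tilde M$ indexed by $V(B)$ can be nonzero, and each has sum at most $2de^\xi$. Thus $p(0)\le4de^\xi\kappa=1/(4\delta)$.

*Step 4: integration.* We have $p<1/(2\delta)$ on $[0,\delta]$. Otherwise, at the first $r$ with $p(r)=1/(2\delta)$, (5.5) would give $p(r)<1/(4\delta)+\delta/(2\delta)^2=1/(2\delta)$. Grönwall's inequality and (5.5) then give $q(\delta)\le Ce^{1/2}<2C$.

By Lemma 5.2 and (5.4),
$$\pi_{x(B,\delta)}(W)\le2Cs^{2(d-1)}\exp\big(-\zeta_s(s-1)+\alpha\delta|B|\big).$$
Since $\zeta_s\to\xi$, this proves the lemma. ∎

**5.3 The winding bottleneck.** It remains to compare the gain in Lemma 4.1 with the loss in Lemma 5.4.

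*Proof of Theorem 3.1.* Define $t(\delta)\in[0,1/2)$ by $\lambda^{1-2t(\delta)}=\tanh(\beta+\delta)$. This function is smooth, with $t(0)=0$ and $t'>0$. So there is $b>0$, depending only on $\lambda$, such that $\theta^{2t(\delta)}\le e^{-b\delta}$ for all $\delta\in[0,1]$.

Take $\delta$ from Lemma 5.4 with $\alpha=b/2$. Every $B\in W$ has $|B|\ge s$. Lemmas 4.1, 5.4 and 5.1 therefore give, uniformly over $B\in W$,
$$Q_B(W)\le e^{-b\delta|B|}\,e^{-\xi s+b\delta|B|/2+o(s)}\le e^{-c_0s+o(s)}\pi(W),\tag{5.6}$$
where $c_0=b\delta/2$. If $\lambda\ge\lambda_c$, then $\xi=0$. In that case Lemma 5.1 and the bound $Q_B(W)\le\theta^s$ give (5.6) with $c_0=\ln(1/\theta)$.

For $Y\in W$, the subgraph $Y\oplus B$ lies outside $W$ exactly when $B\in W$. So the flow of $\mathcal M(\nu)$ is
$$Q(W)=\tfrac12\sum_{B\in W}\nu(B)Q_B(W)\le\max_{B\in W}Q_B(W).$$
For a chain as in (b), stationarity implies $\pi(Y)P(Y,Y')\le\min\{\pi(Y),\pi(Y')\}$. Hence $Q(W)\le N\max_{B\in W}Q_B(W)$.

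Since $\pi(W)\le1/2$, both parts follow from (5.6) and Theorem 2.2(a), with any $c\in(0,c_0)$. ∎

## 6 A balanced bottleneck for cycle bases

Let $G=G_d^p(s)$ and $\lambda<\lambda_c$. The proof for $d=2$ in [22] uses the magnetization of a dual spin configuration, together with a special 4-cycle that reverses it. We keep the special 4-cycle and replace the magnetization by a linking parity, which is defined in every dimension. Related homological labels have been used to prove slow mixing of local dynamics in $\mathbb Z_2$ gauge theory [21, 23].

Call a pair $Y,B\in\mathcal E$ *good* if every component of $Y\cup B$ has diameter less than $s/4$ in the distance $\|\cdot\|$.

**Lemma 6.1.** *There are $\rho,c'>0$ such that, for all large $s$ and all $B\in\mathcal E$ with $|B|\le\rho s$,*
$$\pi\{Y:(Y,B)\text{ is not good}\}\le e^{-c's}.$$

*Proof.* On any finite graph, a sample from $\pi$ can be realized as a subgraph of a random-cluster configuration with cluster weight $2$ and edge parameter $2\lambda/(1+\lambda)$ [10]. In that configuration, $u$ and $v$ are connected with probability $\langle\sigma_u\sigma_v\rangle$ [5, 9].

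Let $r_u$ be the largest distance from $u$ to a vertex of its component in $Y$. By Lemma 2.2 and monotonicity, there are constants $a>0$ and $C_2\ge1$ such that, on every subgraph of $G$,
$$\mathbb E\,e^{ar_u}\le\sum_ve^{a\|u-v\|}\langle\sigma_u\sigma_v\rangle_G\le C_2.$$

Fix a vertex $v$. Reveal the components of $Y$ that meet $V(B)\cup\{v\}$ one at a time, each from an unrevealed vertex $u_i$ of that set. At each stage, the unrevealed part of $Y$ has the law $\pi$ of the graph induced by the remaining vertices. Hence $\mathbb E\exp(a\sum_ir_{u_i})\le C_2^{|B|+1}$.

The component of $v$ in $Y\cup B$ lies within distance $|B|+2\sum_ir_{u_i}$ of $v$. If $\rho\le1/8$ and the pair is not good, then $\sum_ir_{u_i}\ge s/16$ for some $v$. This has probability at most $s^dC_2^{\rho s+1}e^{-as/16}$, which is exponentially small if $\rho$ is small enough. ∎

Let $\Pi$ be the set of vertices with second coordinate $0$. Let $H^+$ consist of the edges of $H$ with second coordinate in $\{1,\dots,\lfloor s/2\rfloor\}$. For $Y\in\mathcal E$, define $w(Y)\in\mathbb F_2$ to be the parity of the number of edges of $H^+$ in those components of $Y$ that meet $\Pi$.

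**Lemma 6.2.** *If $(Y,B)$ is good, then $w(Y\oplus B)=w(Y)+w(B)$.*

*Proof.* Let $U$ be the union of the components of $Y\cup B$ that meet $\Pi$. We claim that $w(X)\equiv|X\cap U\cap H^+|\pmod 2$ for every even $X\subseteq Y\cup B$. The right side is linear in $X$, so this suffices.

Every component of $X$ that meets $\Pi$ lies in $U$. Consider a component $X'$ that lies in $U$ and avoids $\Pi$. Its second coordinates, taken modulo $s$, lie either all in $(-s/4,0)$ or all in $(0,s/4)$. In the first case, $X'$ misses $H^+$. In the second, $X'\cap H^+=X'\cap H$, and this set has even size because $X'$ is too small to meet every layer. So such components do not affect the parity. ∎

*Proof of Theorem 3.4.* Let $\ell:\mathcal E\to\mathbb F_2$ be the linear map that agrees with $w$ on $\mathcal B$, and put $f=w+\ell$. Then $f$ vanishes on $\mathcal B$, and
$$f(Y\oplus B)=f(Y)+f(B)\quad\text{for every good pair }(Y,B).\tag{6.1}$$
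Let $S$ be the less likely of the two level sets of $f$.

By (6.1), a basis element $B$ can change $f(Y)$ only if $(Y,B)$ is not good. Use Lemma 6.1 when $|B|\le\rho s$, and Lemma 4.1 otherwise. Averaging over the basis gives
$$Q(S)\le\max\{e^{-c's},\theta^{\rho s}\}.$$

To bound $\pi(S)$ from below, consider the $s^2$ unit squares of the 2-dimensional torus $\mathbb Z_s^2\times\{0\}^{d-2}$. Their sum is empty, so their values under $\ell$ sum to $0$. Exactly one of them has $w=1$, namely the square that crosses $H$ between second coordinates $0$ and $1$. Hence some square $X$ has $f(X)=1$.

By (6.1) and Lemma 6.1, adding $X$ changes $f$ except on a set of probability at most $e^{-c's}$. Therefore
$$\pi(S)\ge\lambda^4\big(1-\pi(S)-e^{-c's}\big).$$
Since $\lambda<1$, this gives $\pi(S)\ge\lambda^4/2$ for large $s$. ∎

## 7 Conclusions and Future Work

On periodic grids with $d\ge2$ and fixed $\lambda\in(0,1)$, a rapidly mixing chain on even subgraphs needs exponentially many distinct moves. If it is a Metropolis chain, its proposals must also depend on the current state.

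We have not determined the constant in the exponent of Corollary 3.1. Our results also do not decide how quickly the chain that uses all unit squares mixes within a single homology class, or how well the best basis of the nonperiodic grid $G_d(s)$ performs for $d\ge3$. Finally, it would be interesting to characterize the graphs that have a rapidly mixing basis. By Theorem 3.2 and [7], they include graphs of logarithmic diameter and the planar square grid.
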